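# RG-MLR: Multinomial Logistic Regression Without Storing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial logistic regression with $N$ data points, $D$ features and $K$ classes has $KD$ parameters and $NK$ dual variables. With many classes both can be far larger than the data, and the usual remedy is to spread the model over many machines. We show that neither has to be stored. Our algorithm, RG-MLR, minimizes the exact $\ell_2$-regularized objective to any accuracy $\epsilon$ using $\tilde O(N+D+\kappa)$ words of working memory, where $\kappa$ is the condition number. Its running time is that of $\tilde O(1+\kappa/N)$ gradient evaluations, which matches SVRG with the whole model in memory up to polylogarithmic factors. Under the standard regularization, where $\kappa=O(N)$, a $K$-class problem can therefore be solved in essentially the memory of a binary one. The algorithm uses double separability to regenerate the model, one class at a time, from one number per data point. It can be distributed over partitioned data. We also prove an unconditional lower bound on time multiplied by memory, which RG-MLR meets on dense problems with $N$ and $D$ of the same order, up to logarithmic factors and the word length.

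## 1 Introduction

We study how much memory is needed to train multinomial logistic regression (MLR) when the number of classes is large. Data-parallel solvers keep a copy of the $K\times D$ weight matrix on every machine. The Log-Concavity (LC) method of Gopal and Yang [14] splits this matrix but copies the data. DS-MLR, due to Raman et al. [19], splits both, by introducing one auxiliary variable per data point.

All of these methods keep the weight matrix somewhere, and it can dwarf the input. The ODP dataset used in [19] has 3.8 GB of training data and a 355 GB model. There $KD\approx4.4\times10^{10}$, while $N+D\approx1.5\times10^6$. Passing to the dual does not help, since the dual solution consists of $NK$ strictly positive probabilities.

We show that double separability makes it unnecessary to hold the model at all. Our algorithm, regenerative MLR (RG-MLR), holds one weight vector at a time. It ends by writing out the rows of an $\epsilon$-optimal weight matrix in sequence. It makes no assumption of sparsity or low rank on the solution, and it does not change the objective.

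Table 1 compares guarantees at the standard regularization $\lambda=1/N$, which is the value used for ODP in [19]. Here $s$ is the largest number of nonzero features in a data point. A *pass* is $NKs$ operations, the cost of one gradient evaluation.

| Method | Total working memory | Passes to reach accuracy $\epsilon$ |
|---|---|---|
| DS-MLR [19] | $O(KD+N)$ | $O(1/\epsilon^2)$, constant depending on $\lambda$ |
| SVRG [15], Katyusha [2] | $O(KD)$ | $\tilde O(1)$ |
| SGD with a sampled class and sparse weights | $\tilde O(Ns/\epsilon)$ | $\tilde O(1/\epsilon)$ |
| **RG-MLR** | $\tilde O(N+D)$ | $\tilde O(1)$ |

*Table 1: Guarantees for $\|x_i\|\le1$ and $\lambda=1/N$. Memory excludes the read-only data.*

Our contributions are the following.

1. We prove that MLR can be solved at the linear rate of SVRG, up to polylogarithmic factors, with memory that depends on $K$ only through logarithms (Theorem 1). To our knowledge, all earlier methods with such a rate store the primal or the dual variables.
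2. We construct a stochastic gradient whose bias and variance vanish at the optimum, although it knows the logits of the reference point only to *constant* accuracy (Lemma 3). A sketch of fixed size can therefore support arbitrarily high accuracy.
3. We give a distributed version whose storage per worker has no $KD/P$ term, where $P$ is the number of workers (Section 5).
4. We prove that, when $N$ and $D$ are of the same order, any further polynomial saving in memory costs a polynomial factor in time (Theorem 2).

Section 2 reviews earlier work and Section 3 fixes the problem. Section 4 develops the algorithm and Section 5 distributes it. Sections 6 and 7 state the upper and lower bounds, and Section 8 concludes. The appendices contain the proofs.

## 2 Related Work

Decoupling the classes with one variable per data point is known in statistics as the multinomial–Poisson transformation [5, 20]. LC [14] alternates between the two groups of variables. DS-MLR [19] applies distributed stochastic updates to the resulting double sum, and Fagan and Iyengar [13] stabilize those updates. Our regeneration step is an LC step with a capped exponential. As Section 4.1 shows, such steps can be very slow by themselves.

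Work on memory in extreme classification usually changes the problem. One-versus-all training [3] fits the classes independently. PD-Sparse [24] uses a margin loss with an $\ell_1$ penalty, and MACH [18] merges classes by hashing. Feature hashing [22] and the Weight-Median Sketch [21] train a compressed model, so their error decreases only polynomially with the memory. Methods that sample classes [4] make sparse updates but converge sublinearly.

Closest to our use of sketches is iterative dual random projection [26]. It reaches the exact solution of a binary problem at a geometric rate, but forms the full primal and dual vectors in each round. Our goal is shared with storage-optimal matrix optimization [12, 25], which relies on a low-rank solution. Known memory lower bounds for general convex optimization [17] concern an oracle model. Ours allows random access to the data and rests on the time–space tradeoff for triple matrix products [1, 6].

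We use several existing tools, including SVRG [15] and CountSketch [11]. Rebuilding sketches on dyadic intervals with fresh randomness follows ideas in [7, 8, 23]. Sampling from the difference of two distributions comes from variance reduction for matrix games [10]. Sketches are used to sample from a softmax in [9], where the iterate is stored. Our estimator is a weighted, inexact form of the maximal coupling that also underlies speculative decoding [16].

## 3 Multinomial Logistic Regression

The data are $(x_i,y_i)\in\mathbb R^D\times\{1,\dots,K\}$ for $i=1,\dots,N$. The model $W\in\mathbb R^{K\times D}$ has rows $w_k$. Write $\operatorname{lse}(z)=\log\sum_ke^{z_k}$, let $\sigma=\nabla\operatorname{lse}$ be the softmax map, and let $\mathbf e_k$ be a standard basis vector. Unmarked norms are Euclidean or Frobenius. The objective is

$$F(W)=\frac\lambda2\|W\|^2+\frac1N\sum_{i=1}^N\big[\operatorname{lse}(Wx_i)-w_{y_i}^\top x_i\big],$$

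with minimizer $W^*$ and minimum $F^*$.

If $\|x_i\|\le r$ for all $i$, the condition number is $\kappa=\max(1,r^2/\lambda)$. After rescaling we may assume that $\|x_i\|\le1$, $\lambda\le1$ and $\kappa=1/\lambda$. After dropping unused features we may assume that $D\le Ns$.

The data are in read-only memory and the output is a write-only stream. Everything else counts as working memory. A word holds an index or a real number. Arithmetic, $\exp$, $\log$ and uniform sampling have unit cost.

Given an accuracy $\epsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$, put

$$\Lambda=1+\log K,\qquad \ell=\log\frac{2NKD\kappa}{\epsilon\zeta}.$$

The notation $\tilde O$ hides powers of $\ell$.

## 4 Regenerative Multinomial Logistic Regression (RG-MLR)

### 4.1 Regenerating the model

Let $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=1+u$ for $u>0$. This function is convex, and $\psi'$ is 1-Lipschitz with values in $(0,1]$. For $b\in\mathbb R^N$ define

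$$L(W,b)=\frac\lambda2\|W\|^2+\frac1N\sum_{i=1}^N\Big[\sum_{k=1}^K\psi(w_k^\top x_i+b_i)-w_{y_i}^\top x_i-b_i-1\Big].$$

This is the doubly separable objective of [19] with the slope of the exponential capped at one. The cap does not alter the problem.

**Lemma 1.** *For $z\in\mathbb R^K$ and $c\in\mathbb R$, let $q_k=\psi'(z_k+c)$, $g=\sum_kq_k$, and*
$$\varphi(c)=\sum_k\psi(z_k+c)-c-1-\operatorname{lse}(z).$$
*Then $\varphi(-\operatorname{lse}(z))=0$. Every nonzero entry of $\sigma(z)-q$ has the sign of $1-g$, and*
$$\|\sigma(z)-q\|_1=|1-g|,\qquad\varphi(c)\ge\frac{|1-g|^2}{2(1+|1-g|)}.$$

Hence $L(W,b)\ge F(W)$, with equality at $b=b(W)$, where $b(W)_i=-\operatorname{lse}(Wx_i)$. For fixed $b$, the rows of $W$ can be optimized separately.

**Lemma 2.** *Fix $b$ and $\tau\in(0,1)$, and put $n_\tau=\lceil\log_2(2K\kappa/\tau)\rceil$. There is a random string $\omega$ of $O(\kappa n_\tau)$ indices and a matrix $V=V(b,\omega)$ such that*
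$$\mathbb E\big[L(V,b)-\min_WL(W,b)\big]\le\tau.$$
*Any row of $V$ can be computed deterministically from $(b,\omega)$ in $O((N+\kappa)s\,n_\tau)$ time and $O(D)$ additional words.*

A *sweep* computes the rows of $V$ in turn, uses each one, and discards it. Since $\omega$ is stored, repeated sweeps see exactly the same matrix.

If $b=b(W)$, then $\mathbb EF(V)\le F(W)+\tau$. Thus any model can be replaced by $N$ numbers and a random string at essentially no loss in objective value.

Alternating between $b$ and $V$ already gives a method with small memory, but it is slow. For example, take $D=1$, $x_i=1$ and balanced classes, so that $W^*=0$. Suppose all weights equal $u\in(0,1]$ and $\lambda K\le1/2$. An exact alternation replaces $u$ by the root of $\lambda Kw+e^{w-u}=1$, which is at least $(1-2\lambda K)u$. Halving $u$ takes $\Omega(\kappa/K)$ sweeps.

We therefore add a correction that lets the classes move together. It runs SGD on $U\mapsto F(V+U)$ without further access to the rows of $V$.

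### 4.2 The stochastic correction

Let $\theta\le1/200$ be an absolute constant, fixed in Appendix A.3. Set

$$\tau=\frac{\theta\lambda\epsilon}{16},\qquad\eta=\frac\theta\Lambda,\qquad\gamma=1-\eta\lambda,\qquad T=\Big\lceil\frac{\kappa\Lambda}{\theta^2}\Big\rceil.$$

For the regenerated matrix $V$, define

$$\tilde p_i=\sigma(Vx_i),\qquad q_{ik}=\psi'((Vx_i)_k+b_i),\qquad g_i=\sum_kq_{ik},\qquad A=\frac1N\sum_i|1-g_i|.$$

With $R=\nabla_WL(V,b)$, the gradient splits as

$$\nabla F(V+U)=\lambda U+R+\frac1N\sum_i(\tilde p_i-q_i)x_i^\top+\frac1N\sum_i\big(\sigma(Vx_i+Ux_i)-\tilde p_i\big)x_i^\top.\tag{1}$$

Lemma 2 makes $R$ negligible. We estimate the two sums separately.

*First sum.* Draw $j$ with probability proportional to $|1-g_j|$. Then draw $l$ with probability proportional to $|\tilde p_{jl}-q_{jl}|$, and set

$$H=A\operatorname{sign}(1-g_j)\,\mathbf e_lx_j^\top.\tag{2}$$

If $A=0$, set $H=0$. By Lemma 1, $H$ is unbiased for the first sum and $\|H\|\le A$.

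*Second sum.* Draw $i$ uniformly and draw $k\sim\tilde p_i$. This pair does not depend on $U$, so it can be drawn exactly, in advance, during a sweep. Given estimates $\hat z$ of $Vx_i$ and $\hat v$ of $Ux_i$, put

$$\hat p=\sigma(\hat z),\qquad\hat\rho_l=\frac{e^{\hat v_l}}{\sum_{l'}\hat p_{l'}e^{\hat v_{l'}}}.$$

Independently of $k$, draw $k'$ with probability proportional to $\hat p_{k'}(\hat\rho_{k'}-1)_+$, and set

$$\xi=(1-\hat\rho_k)_+\,(\mathbf e_{k'}-\mathbf e_k).\tag{3}$$

If $\hat\rho\equiv1$, set $\xi=0$. Our estimate of the second sum is $\xi x_i^\top$.

The correction starts at $U_0=0$ and uses independent draws in each step:

$$U_{t+1}=\gamma U_t-\eta\,\Xi_t,\qquad\Xi_t=H_t+\xi_tx_{i_t}^\top,\qquad t=0,\dots,T-1.\tag{4}$$

Each $\Xi_t$ is described by at most three triples (class, data point, coefficient). The output

$$\bar U=\frac1T\sum_{t<T}U_t=-\frac1{\lambda T}\sum_{t<T}(1-\gamma^{T-1-t})\,\Xi_t$$

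is therefore a list of at most $3T$ triples, which we sort by class.

### 4.3 Estimating the logits

Let $J=\lceil\log_2T\rceil$. Let $m$ be the least power of two that is at least $64J^2\kappa\Lambda/\theta^3$. Let $d$ be the least odd integer that is at least $4\log(16NKT)$.

A *sketch* of a matrix $M\in\mathbb R^{K\times D}$ consists of $d$ independent CountSketch tables with $m$ buckets each. A table has a pairwise independent bucket map $\pi$ and, independently, 4-wise independent signs $\chi$. It adds $\chi(k,j)M_{kj}$ to bucket $\pi(k,j)$. The estimate of $(Mx_i)_k$ is the median, over the tables, of

$$\sum_jx_{ij}\,\chi(k,j)\,\mathrm{bucket}[\pi(k,j)].$$

Computing it takes $O(sd)$ time.

One sketch of $V$ supplies $\hat z$. For $U_t$ more care is needed, because the updates depend on earlier estimates. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared, and put

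$$B_t=U_t-\gamma^{t-t^-}U_{t^-}=-\eta\sum_{u=t^-}^{t-1}\gamma^{t-1-u}\,\Xi_u.$$

At the start of step $t$ we sketch $B_t$ from its list of triples, using *fresh* hash functions. Telescoping gives

$$U_t=\sum_{u\in\{t,\,t^-,\,(t^-)^-,\dots\},\ u>0}\gamma^{t-u}B_u.\tag{5}$$

We obtain $\hat v$ by applying (5) to the estimates of $B_ux_i$.

The sum has at most $J$ terms. Each $u$ in it is the latest index up to $t$ whose lowest nonzero digit is in that position. So it suffices to keep one sketch for each of the $J$ positions.

### 4.4 The algorithm

The current model $W$ is represented by a *recipe*. This is either the symbol $0$ or a triple $(b,\omega,\bar U)$, which stands for $V(b,\omega)+\bar U$. Classes are drawn during a sweep by weighted reservoir sampling, with a separate reservoir for each draw.

**Algorithm 1: RG-MLR**

1. Set $W=0$ and $b_i=-\log K$ for all $i$.
2. Repeat $I=2\lceil\log_2(\Lambda/\epsilon)\rceil+\lceil8\log(1/\zeta)\rceil$ times:
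   - Draw $\omega$, which defines $V=V(b,\omega)$. Draw $i_0,\dots,i_{T-1}$ uniformly.
   - **First sweep.** Compute $\operatorname{lse}(Vx_i)$ and $g_i$ for all $i$. Draw $k_t\sim\tilde p_{i_t}$ for all $t$. Sketch $V$.
   - **Second sweep.** Draw $H_0,\dots,H_{T-1}$ as in (2).
   - **Correction.** Run (4), using (3) and (5), to obtain $\bar U$.
   - **Third sweep.** Compute $F(V+\bar U)$ and $b(V+\bar U)$.
   - If $F(V+\bar U)<F(W)$, store $(b,\omega,\bar U)$ as the recipe of the new $W$, and then set $b=b(W)$.
3. Regenerate the rows of $W$ from its recipe and write them out.

The final sweep can also produce predictions directly. For this it keeps the best class seen so far for each test point.

## 5 Distributing the Computation of RG-MLR

Suppose $\kappa\le N$ and there are $P\le\min(N,K)$ workers. Then $T$, the string $\omega$ and the sketches all have size $\tilde O(N)$. Table 2 lists the resulting costs.

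| Method | Storage per worker | Communication per worker |
|---|---|---|
| LC | $O(Ns+KD/P)$ | $O(N)$ per iteration |
| **RG-MLR**, replicated data | $O(Ns)+\tilde O(N+D)$ | $\tilde O(N)$ in total |
| DS-MLR | $O(Ns/P+KD/P)$ | $O(KD)$ per outer iteration |
| **RG-MLR**, partitioned data | $\tilde O(Ns/P+N+D)$ | $\tilde O(KD+Ns)$ in total |

*Table 2: Costs on $P$ workers.*

### 5.1 Replicated data

Each worker sweeps over its own $\lceil K/P\rceil$ classes. The partial sums, reservoirs and sketch tables are then merged, which communicates $\tilde O(N)$ words.

During the correction all workers maintain the same list and the same sketches, at cost $\tilde O(Ns)$ each. Every worker evaluates $\hat z$ and $\hat v$ only on its own classes. A step then needs a constant number of reductions of $O(1)$ words, to normalize and to draw $k'$. The computation per worker is $\tilde O(NKs/P)$.

### 5.2 Partitioned data

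We use the ring of [19], with only $P$ weight vectors in circulation at any time. The solver in Lemma 2 is SVRG. Round its epoch length up to a multiple of $P$ and cut each epoch's indices into $P$ segments. Worker $p$ receives copies of the data points in segment $p$. It also receives the data points for $\lceil T/P\rceil$ of the reservoirs of each kind.

Classes are processed in groups of $P$, each class in a group starting at a different worker. In every epoch a class makes one lap to compute its full gradient and one lap to take its stochastic steps. It sees a fixed rotation of an independent sequence of indices, so Lemma 2 still holds. A constant number of further laps performs the duties of the sweep. In total a worker handles $\tilde O(K)$ visits, each costing $\tilde O(Ns/P+D)$ operations and $O(D)$ transmitted words.

The correction proceeds as in Section 5.1, except that a data point is broadcast whenever it is needed. There are $O(TJ)$ such broadcasts per iteration. The computation per worker is $\tilde O(NKs/P+KD)$.

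In both versions the correction synchronizes at every step, which is more often than DS-MLR does.

## 6 Convergence

**Theorem 1.** *For every dataset, with probability at least $1-\zeta$, RG-MLR writes out a matrix $W$ with $F(W)-F^*\le\epsilon$. It uses*
$$O(N+D+\kappa\ell^5)\ \text{words of working memory}\qquad\text{and}\qquad\tilde O\big((N+\kappa)Ks\big)\ \text{time}.$$
*In particular, if $\kappa=O(N)$, it uses $\tilde O(N+D)$ words and $\tilde O(1)$ passes.*

The proof is in Appendix A, and its accuracy guarantee also covers the distributed versions. It shows that one iteration halves the gap $\delta=F(W)-F^*$ with probability at least $3/4$. For this, every source of error has to shrink with $\delta$.

Regeneration gives $A^2=O(\Lambda\delta)$, which controls the variance of $H$. The correction has norm $O(\sqrt{\kappa\delta})$, so sketches of size $\tilde O(\kappa)$ give its logits to within a small multiple of $\sqrt\delta$.

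The difficulty is that the error in the logits of $V$ does not shrink. In the estimator (3), this error is multiplied by the Hellinger distance between the old and new predictions, which does shrink. Moreover, the bias in each class is small relative to the *current* probability of that class. It can therefore be absorbed even when the logits move very far, and no factor exponential in their range appears.

## 7 A Time–Memory Lower Bound

**Theorem 2.** *Let $n$ be sufficiently large and let $2\le K\le n$. Consider dense instances with $D=2n$, $N=2(n+K-1)$, $\|x_i\|\le1$ and $\lambda=1$. Suppose a randomized algorithm reads at most $Q$ entries of the data, counted with repetition, and uses $S\ge\log n$ bits of working memory. Suppose that on every such instance it writes out a matrix $W$ with $F(W)-F^*\le n^{-26}$, with probability at least $1-n^{-2}$. Then*
$$QS=\Omega(Kn^3)=\Omega\big(NKD\cdot(N+D)\big).$$

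The proof is in Appendix B. The algorithm may compute arbitrarily between reads and may write the entries of $W$ in any order.

On these instances RG-MLR takes $\tilde O(NKD)$ time and $\tilde O(N+D)$ words. Theorem 1 counts words and Theorem 2 counts bits, so the two products agree up to logarithmic factors and the word length.

## 8 Conclusion

The auxiliary variables that make MLR doubly separable also form a compact description of its solution. With a sketched correction, this description can be optimized at the rate of SVRG, so the $KD$ storage term disappears from both serial and distributed training.

The guarantees are asymptotic. We have not optimized the constants or the logarithmic factors, which are large, and we report no experiments. When $\kappa\gg N$, our memory grows with $\kappa$ and our rate is not the accelerated rate of [2]. Whether $\tilde O(N+D)$ words and $\tilde O(\sqrt{\kappa/N})$ passes suffice in that regime remains open.

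## References

[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *JCSS*, 1991.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[3] R. Babbar and B. Schölkopf. DiSMEC: Distributed sparse machines for extreme multi-label classification. *WSDM*, 2017.

[4] D. Babichev, D. Ostrovskii and F. Bach. Efficient primal-dual algorithms for large-scale multiclass classification. arXiv:1902.03755.

[5] S. G. Baker. The multinomial-Poisson transformation. *The Statistician*, 1994.

[6] P. Beame, N. Kornerup and M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. *STOC*, 2024. Full version: arXiv:2401.05321, November 2025.

[7] O. Ben-Eliezer, R. Jayaram, D. Woodruff and E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

[8] J. Bentley and J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

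[9] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

[10] Y. Carmon, Y. Jin, A. Sidford and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[11] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[12] L. Ding, A. Yurtsever, V. Cevher, J. Tropp and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.*, 2021.

[13] F. Fagan and G. Iyengar. Unbiased scalable softmax optimization. arXiv:1803.08577.

[14] S. Gopal and Y. Yang. Distributed training of large-scale logistic models. *ICML*, 2013.

[15] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[16] Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

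[17] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[18] T. Medini, Q. Huang, Y. Wang, V. Mohan and A. Shrivastava. Extreme classification in log memory using count-min sketch. *NeurIPS*, 2019.

[19] P. Raman, S. Srinivasan, S. Matsushima, X. Zhang, H. Yun and S. V. N. Vishwanathan. DS-MLR: Exploiting double separability for scaling up distributed multinomial logistic regression. arXiv:1604.04706.

[20] M. Taddy. Distributed multinomial regression. *Ann. Appl. Stat.*, 2015.

[21] K. S. Tai, V. Sharan, P. Bailis and G. Valiant. Sketching linear classifiers over data streams. *SIGMOD*, 2018.

[22] K. Weinberger, A. Dasgupta, J. Langford, A. Smola and J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

[23] D. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS*, 2021.

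[24] I. Yen, X. Huang, P. Ravikumar, K. Zhong and I. Dhillon. PD-Sparse: A primal and dual sparse approach to extreme multiclass and multilabel classification. *ICML*, 2016.

[25] A. Yurtsever, M. Udell, J. Tropp and V. Cevher. Sketchy decisions: Convex low-rank matrix optimization with optimal storage. *AISTATS*, 2017.

[26] L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.

## Appendix A: Rates of Convergence

The letter $C$ denotes absolute constants that do not depend on $\theta$. For probability vectors, put $h(p,q)=\|\sqrt p-\sqrt q\|$. We use the standard inequalities

$$\|p-q\|_1\le2\min(1,h),\qquad h^2\le\mathrm{KL}(p\|q),\qquad\sum_kp_k\Big(1-\frac{q_k}{p_k}\Big)_+^2\le4h^2.\tag{6}$$

The last one holds because $(\sqrt{p_k}+\sqrt{q_k})^2\le4p_k$ when $q_k\le p_k$.

### A.1 Regeneration

**Proof of Lemma 1.** Regard $g$ as a function of $c$. The function $\varphi$ is convex and $\varphi'=g-1$. At $c=-\operatorname{lse}(z)$ every argument of $\psi$ is nonpositive, so $q=\sigma(z)$, $g=1$ and $\varphi=0$. Hence $\varphi\ge0$ everywhere.

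Each $q_k$ is nondecreasing in $c$. The entries of $\sigma(z)-q$ therefore share a sign, and they sum to $1-g$.

Since $\log\psi'$ is 1-Lipschitz, we have $g(c-t)\ge e^{-t}g(c)$ and $g(c+t)\le e^tg(c)$ for $t\ge0$. Write $g=g(c)$ and integrate $\varphi'$ between $c-\log g$ and $c$, using the first bound if $g\ge1$ and the second otherwise. This gives

$$\varphi(c)\ge\varphi(c)-\varphi(c-\log g)\ge g-1-\log g\ge\frac{(g-1)^2}{2\max(1,g)},$$

which implies the claim. ∎

**Proof of Lemma 2.** Up to a constant, $L(W,b)=\sum_kf_k(w_k)$, where

$$f_k(w)=\frac1N\sum_i\Big[\frac\lambda2\|w\|^2+\psi(w^\top x_i+b_i)-[y_i=k]\,w^\top x_i\Big].$$

Each summand is convex and 2-smooth, and $f_k$ is $\lambda$-strongly convex. Since $\|\nabla f_k(0)\|\le1$, we have $f_k(0)-\min f_k\le\kappa/2$.

We use [15, Theorem 1]. For a $\lambda$-strongly convex average of convex $\beta$-smooth functions, consider an SVRG epoch of $n$ steps of size $a<1/(2\beta)$, whose next snapshot is a uniformly chosen iterate. Such an epoch multiplies the expected gap by at most

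$$\frac1{\lambda a(1-2\beta a)n}+\frac{2\beta a}{1-2\beta a}.$$

With $\beta=2$, $a=1/20$ and $n\ge100\kappa$, this is at most $1/2$. Run $n_\tau$ epochs from $w=0$, and let $\omega$ record all random choices. The same $\omega$ serves every class, and summing the expected gaps over $k$ gives the bound $\tau$.

To make a step cost $O(s)$, store the iterate as $\bar w+c_1u+c_2\nabla f_k(\bar w)$, where $\bar w$ is the snapshot. A step changes the two scalars and at most $s$ entries of $u$. An epoch costs $O((N+\kappa)s+D)$, and $D\le Ns$. ∎

### A.2 The gradient estimator

**Lemma 3.** *Let $\tilde p=\sigma(z)$, $p=\sigma(z+v)$ and $h=h(p,\tilde p)$. Suppose that*
$$\|\hat z-z\|_\infty\le\theta,\qquad\|\hat v-v\|_\infty\le\nu\le\theta\le1/200.$$
*Let $\xi$ be given by (3) with $k\sim\tilde p$. Then for every $v^*$, with $p^*=\sigma(z+v^*)$,*

$$\big|\langle\mathbb E\xi-(p-\tilde p),\,v-v^*\rangle\big|\le\tfrac14\langle p-p^*,\,v-v^*\rangle+C(\nu^2+\theta^2h^2),\tag{7}$$

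$$\mathbb E\|\xi\|^2\le C(\nu^2+h^2).\tag{8}$$

**Proof.** *The ratios.* Let $\rho_k=p_k/\tilde p_k$ and $Z=\sum_k\hat p_k\rho_k$. We have $\hat p_k/\tilde p_k\in[e^{-2\theta},e^{2\theta}]$. Since $\hat p$, $\tilde p$ and $p$ each sum to one,

$$|Z-1|=\Big|\sum_k(\hat p_k-\tilde p_k)(\rho_k-1)\Big|\le(e^{2\theta}-1)\|p-\tilde p\|_1\le4.2\,\theta\min(1,h).$$

As $\rho_k$ is proportional to $e^{v_k}$, the ratio $\hat\rho_k/\rho_k$ lies in $[e^{-2\nu}/Z,\,e^{2\nu}/Z]$. Therefore

$$\hat\rho_k=\rho_k(1+\alpha_k),\qquad|\alpha_k|\le\bar\alpha:=3\nu+5\theta\min(1,h)\le8\theta.$$

*The second moment.* Considering $\rho_k\le1$ and $\rho_k>1$ separately gives $(1-\hat\rho_k)_+\le(1-\rho_k)_++\bar\alpha$. By (6),

$$\mathbb E\|\xi\|^2\le2\sum_k\tilde p_k(1-\hat\rho_k)_+^2\le16h^2+4\bar\alpha^2.$$

This proves (8).

*The mean.* Since $\sum_k\hat p_k\hat\rho_k=1$, we may define

$$\hat a=\sum_k\hat p_k(\hat\rho_k-1)_+=\sum_k\hat p_k(1-\hat\rho_k)_+,\qquad\tilde a=\sum_k\tilde p_k(1-\hat\rho_k)_+.$$

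If $\hat a>0$, put $1+\beta_k=\tilde a\hat p_k/(\hat a\tilde p_k)$. This lies in $[e^{-4\theta},e^{4\theta}]$, so $|\beta_k|\le5\theta$. If $\hat a=0$, then $\hat\rho\equiv1$, and we put $\beta_k=0$. In both cases,

$$\mathbb E\xi_k=(1+\beta_k)\tilde p_k(\hat\rho_k-1)_+-\tilde p_k(1-\hat\rho_k)_+=p_k-\tilde p_k+p_ku_k,$$

where $u_k=\alpha_k+\beta_k(1+\alpha_k-1/\rho_k)_+$. Thus

$$|u_k|\le2\bar\alpha+5\theta(1-1/\rho_k)_+\le21\theta\le\tfrac18.$$

Applying (6) again gives

$$\sum_kp_ku_k^2\le8\bar\alpha^2+200\theta^2h^2\le C(\nu^2+\theta^2h^2).\tag{9}$$

The entries of $\xi$ sum to zero, so $\sum_kp_ku_k=0$.

*The effect of the bias.* Let $r_k=\log(p_k/p_k^*)$. It differs from $v_k-v_k^*$ by a quantity independent of $k$. Hence the left side of (7) equals $|\sum_kp_ku_kr_k|$, and

$$\langle p-p^*,v-v^*\rangle=\sum_kp_kr_k(1-e^{-r_k}).$$

For $|u|\le1/8$ and every real $r$,

$$|ur|\le2u^2+\tfrac18\min(r^2,|r|)\le2u^2+\tfrac14r(1-e^{-r}).$$

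The first inequality is the arithmetic–geometric mean inequality when $|r|\le1$, and is immediate otherwise. The second uses $1-e^{-r}\ge\frac12\min(r,1)$ for $r\ge0$, and $r(1-e^{-r})\ge r^2$ for $r<0$. Averaging over $k\sim p$ and applying (9) proves (7). ∎

### A.3 One iteration

**Lemma 4.** *There is an absolute constant $\theta>0$ with the following property. Suppose an iteration starts with $b=b(W)$, $F(W)\le\log K$ and $\delta=F(W)-F^*>\epsilon$. Then with probability at least $3/4$,*
$$F(V+\bar U)-F^*\le\delta/2.$$

**Proof.** *Step 1: the regenerated model.* By Lemma 2 and Markov's inequality, with probability at least $15/16$,

$$L(V,b)-\min_{W'}L(W',b)\le\theta\lambda\epsilon.$$

Fix such a $V$. Since $L(W,b)=F(W)$,

$$F^*\le F(V)\le L(V,b)\le F(W)+\epsilon\le F^*+2\delta.$$

We draw four consequences. First, the logistic loss is nonnegative, so $\delta\le\log K$ and $\|V\|^2\le2\kappa\Lambda$.

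Second, $L(\cdot,b)$ is 2-smooth, so $\|R\|^2\le4\theta\lambda\delta$.

Third, the function $u\mapsto u^2/(2(1+u))$ is convex on $[0,\infty)$. Lemma 1 and Jensen's inequality give

$$\frac{A^2}{2(1+A)}\le L(V,b)-F(V)\le2\delta.$$

Hence $A^2\le8\delta+16\delta^2\le16\Lambda\delta$.

Fourth, let $U^*=W^*-V$ and $p_i^*=\sigma(W^*x_i)$. Expanding $F$ about $W^*$, where its gradient vanishes, gives the identity in

$$\frac\lambda2\|U^*\|^2+\frac1N\sum_i\mathrm{KL}(p_i^*\|\tilde p_i)=F(V)-F^*\le2\delta.\tag{10}$$

*Step 2: the sketches.* Call a sketch of $M$ *accurate* if all $NK$ estimates of $(Mx_i)_k$ have error at most $4\|M\|/\sqrt m$.

For fixed $M$, one table gives an unbiased estimate with variance at most $2\|M\|^2/m$. By Chebyshev's inequality it exceeds the allowed error with probability at most $1/8$. By Hoeffding's inequality the median does so with probability at most $e^{-d/4}$.

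Each of the $T$ matrices $V,B_1,\dots,B_{T-1}$ is determined before its hash functions are drawn. So all their sketches are accurate with probability at least $1-NKTe^{-d/4}\ge15/16$.

Let $\mathcal F_t$ be generated by the sketches of $V,B_1,\dots,B_t$ and the samples used in steps before $t$. With $V$ fixed, the samples $(i_t,k_t,H_t)$ are independent of $\mathcal F_t$.

Let $T'$ be the first $t<T$ at which $\|U_t\|>\sqrt{\kappa\delta/\theta}$ or one of these sketches is inaccurate. Put $T'=T$ if there is no such $t$. This is a stopping time. When $t<T'$, equation (5) and the choice of $m$ give, for every $i$,

$$\|\hat z-Vx_i\|_\infty\le\frac{4\sqrt{2\kappa\Lambda}}{\sqrt m}\le\theta,\qquad\|\hat v-U_tx_i\|_\infty\le\frac{8J}{\sqrt m}\sqrt{\frac{\kappa\delta}\theta}\le\nu:=\theta\sqrt{\frac\delta\Lambda}.$$

Here $\nu\le\theta$ and $\nu^2\le\theta^2\delta$, so Lemma 3 applies.

*Step 3: the drift.* Put $\Delta_t=U_t-U^*$ and $p_i^t=\sigma((V+U_t)x_i)$, and define

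$$\mathcal D_t=\frac1N\sum_i\langle p_i^t-p_i^*,\Delta_tx_i\rangle,\qquad\Gamma_t=\lambda\|\Delta_t\|^2+\mathcal D_t.$$

By convexity,

$$\Gamma_t=\langle\nabla F(V+U_t),\Delta_t\rangle\ge F(V+U_t)-F^*.\tag{11}$$

The $i$th term of $\mathcal D_t$ equals $\mathrm{KL}(p_i^t\|p_i^*)+\mathrm{KL}(p_i^*\|p_i^t)$, which is at least $2h(p_i^t,p_i^*)^2$. The triangle inequality for $h$ and (10) therefore give

$$\frac1N\sum_ih(p_i^t,\tilde p_i)^2\le\mathcal D_t+4\delta.\tag{12}$$

Write (4) as $U_{t+1}=U_t-\eta G_t$, with $G_t=\lambda U_t+\Xi_t$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t$, and suppose $t<T'$. We have

$$|\langle R,\Delta_t\rangle|\le\frac\lambda4\|\Delta_t\|^2+\kappa\|R\|^2\le\frac\lambda4\|\Delta_t\|^2+4\theta\delta.$$

Apply (7) with $z=Vx_i$, $v=U_tx_i$ and $v^*=U^*x_i$, and average over $i$. Together with (1), (11) and (12), this gives

$$\mathbb E_t\langle G_t,\Delta_t\rangle\ge\tfrac34\Gamma_t-C\theta(\Gamma_t+\delta).$$

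By (10) and $\lambda\le1$, we have $\lambda^2\|U_t\|^2\le2\Gamma_t+8\delta$. With $\|H_t\|^2\le16\Lambda\delta$, (8) and (12), this gives

$$\mathbb E_t\|G_t\|^2\le C\Lambda(\Gamma_t+\delta).$$

Since $\eta\Lambda=\theta$, there is an absolute constant $C_0$, independent of $\theta$, such that

$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\tfrac32\eta\Gamma_t+C_0\theta\eta(\Gamma_t+\delta).$$

Now fix $C_1=4+2C_0$ and $\theta=\min\{1/200,\,1/(32C_1)\}$. Then $C_0\theta\le1/2$, and so

$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\eta\Gamma_t+C_0\theta\eta\delta.\tag{13}$$

*Step 4: removing the stopping time.* Define

$$Y_t=\|\Delta_t\|^2+\eta\sum_{u<t}\Gamma_u+C_0\theta\eta\delta\,(T-t).$$

By (13), $Y_{\min(t,T')}$ is a nonnegative supermartingale. We have $\kappa/\theta\le\eta T\le2\kappa/\theta$, and $\|U^*\|^2\le4\kappa\delta$ by (10). Thus $Y_0\le C_1\kappa\delta$. By Markov's inequality, $Y_{T'}\le16C_1\kappa\delta$ with probability at least $15/16$. On this event,

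$$\|U_{T'}\|\le(4\sqrt{C_1}+2)\sqrt{\kappa\delta}\le5\sqrt{C_1\kappa\delta}\le\sqrt{\kappa\delta/\theta}.$$

If all sketches are also accurate, neither stopping condition holds at $T'$, so $T'=T$. Convexity and (11) then give

$$F(V+\bar U)-F^*\le\frac1T\sum_{t<T}\Gamma_t\le\frac{16C_1\kappa\delta}{\eta T}\le16C_1\theta\delta\le\frac\delta2.$$

The three excluded events have total probability at most $3/16$. ∎

### A.4 Proof of Theorem 1

*Accuracy.* The acceptance test ensures that $F(W)$ never increases from $F(0)=\log K$, and the algorithm maintains $b=b(W)$. Call an iteration successful if it halves the gap or starts with a gap of at most $\epsilon$.

By Lemma 4, each iteration succeeds with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, at least $I/2$ iterations succeed, except with probability $e^{-I/8}\le\zeta$. Since $I/2\ge\log_2(\Lambda/\epsilon)$, the final gap is then at most $\epsilon$.

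*Memory.* We have $J,d,n_\tau=O(\ell)$, $T=O(\kappa\ell)$ and $m=O(\kappa\ell^3)$. The algorithm stores:

- a constant number of vectors of length $N$ or $D$;
- two strings $\omega$, the reservoirs and the lists of triples, in $O(\kappa\ell)$ words;
- $J+1$ sketches, in $O(Jdm)=O(\kappa\ell^5)$ words.

No vector of length $K$ is stored. A correction step scans the classes once to compute the normalizers in $\hat p$ and $\hat\rho$. It scans them again, recomputing the estimates, to draw $k'$.

*Time.* A sweep costs $O(K(N+\kappa)s\ell)$ by Lemma 2. This also covers the $O(KT)$ reservoir updates and the $O(KDd)$ operations needed to sketch $V$. Each of the $T$ correction steps costs $O(KsJd)$.

Since $\sum_{1\le t<T}(t-t^-)\le TJ$, building the sketches of the $B_t$ costs $O(TJsd)$. An old sketch is erased at the same cost by revisiting the buckets that its triples touched. Initializing the tables, drawing the indices $j_t$ and sorting the list cost $\tilde O(N+\kappa)$.

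There are $I=O(\ell)$ iterations, which gives the stated bound. ∎

## Appendix B: Proof of Theorem 2

We use the following tradeoff of Abrahamson [1], in the bounded-error form of [6, Corollary 3.12].

> Suppose an algorithm with $S\ge\log n$ bits of working memory writes out the product of three $n\times n$ matrices over $\mathbb F_2$, in any order, and is correct with probability at least $2/3$. Then it reads $\Omega(n^4/S)$ input entries in the worst case.

*The instance.* Let $M_1\in\{0,1\}^{(K-1)\times n}$ and $M_2,M_3\in\{0,1\}^{n\times n}$. Let $a_k$ be row $k$ of $M_1$, let $c_j$ be column $j$ of $M_2$, and let $d_j$ be row $j$ of $M_3$. With $\alpha=n^{-3}$, form the following points in $\mathbb R^{2n}$:

- for each $k<K$, the point $\alpha(a_k,0)$ with label $k$ and its negative with label $K$;
- for each $j\le n$, the two points $\pm\alpha(c_j,d_j)$, both with label $K$.

There are $N=2(n+K-1)\le4n$ points. They sum to zero and have norm at most $r=\alpha\sqrt{2n}\le1$. Reading one data entry requires reading at most one matrix entry.

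*The solution.* Put $Y=\frac1N\sum_i\mathbf e_{y_i}x_i^\top$ and $\Sigma=\frac1N\sum_ix_ix_i^\top$. For $\lambda=1$, stationarity reads

$$W^*=\frac1N\sum_i\big(\mathbf e_{y_i}-\sigma(W^*x_i)\big)x_i^\top.$$

Hence $\|W^*\|\le\sqrt2\,r$ and $\mathbf 1^\top W^*=0$.

The second derivative of $t\mapsto\sigma(tz)$ has $\ell_1$ norm at most $2\operatorname{Var}_{k\sim\sigma(tz)}(z_k)\le2\|z\|^2$. So for $z\perp\mathbf 1$,

$$\|\sigma(z)-\mathbf 1/K-z/K\|\le\|z\|^2.$$

Using $\sum_ix_i=0$, we obtain $W^*=Y-W^*\Sigma/K+O(r^5)$ in Frobenius norm, with an absolute constant. Since $\|\Sigma\|\le r^2$, substituting this equation into itself gives

$$W^*=Y-Y\Sigma/K+O(r^5).$$

For $k<K$, row $k$ of $Y$ is $\alpha(a_k,0)/N$. The upper right $n\times n$ block of $\Sigma$ is $2\alpha^2M_2M_3/N$. The first $K-1$ rows and last $n$ columns of $W^*$ therefore equal

$$-\frac{2\alpha^3}{KN^2}\,M_1M_2M_3+O(n^{-25/2}).$$

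*Decoding.* The factor $2\alpha^3/(KN^2)$ is at least $n^{-12}/8$. By strong convexity, a successful output satisfies $\|W-W^*\|\le\sqrt2\,n^{-13}$. For large $n$, rescaling and rounding each relevant output entry thus recovers the corresponding entry of the integer matrix $M_1M_2M_3$. We reduce it modulo 2 as it is written.

To multiply three square matrices, split the first into $\lceil n/(K-1)\rceil\le4n/K$ blocks of rows, padding with zeros, and process the blocks in turn. This uses $S+O(\log n)$ bits and at most $4nQ/K$ reads. It succeeds with probability at least $1-1/n$. The cited tradeoff gives $(nQ/K)\,S=\Omega(n^4)$, that is, $QS=\Omega(Kn^3)$. ∎
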